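\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{{\bf R}}
\newcommand{\RSD}{\mathrm{RSD}}

\begin{document}
\title{Complete Characterization of Arrovian Lotteries\\ with Ties and Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a rule that selects a lottery on every agenda of alternatives
and satisfies Independence of Irrelevant Alternatives, Regularity and
the strong Pareto Principle. For strict preferences, Pattanaik and
Peleg showed that it is essentially a random dictatorship. When ties
are allowed, Nandeibam showed that it essentially draws a dictator and
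selects one of her favorites. This leaves open how her ties are
resolved, and it does not imply the axioms.

We give an exact characterization for $N$ voters and at least
$N2^N+N+4$ alternatives. The rules are the random chains of command
whose transition probabilities come from a monotone flow on
antimatroids, and the flow is unique. The one unavoidable exception
occurs when the agenda is the entire set of alternatives and contains
a unanimous tie. We show that $2^{N-O(\log N)}$ alternatives are
necessary, and we compute the dimension of the set of flows, which is
doubly exponential in $N$. For any number of voters and at least four
alternatives, we also show that an anonymous rule satisfying the
axioms is Random Serial Dictatorship on every agenda that omits at
least two alternatives.
\end{abstract}

\section{Introduction}

\subsection{Arrow's Conditions, Ties and Lotteries}
Arrow's theorem~\cite{Arrow} produces a dictator, but is silent about
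the alternatives between which she is indifferent. Mossel and
Tamuz~\cite{MT} completed the picture for deterministic social welfare
functions. They showed that these decisions are passed down a
hierarchy, described exactly which hierarchies are possible, and
counted them.

No such hierarchy treats the voters equally. The classical remedy is
to allow lotteries. In the model of Pattanaik and Peleg~\cite{PP}, a
rule receives the voters' preferences and an {\em agenda} of available
alternatives, and returns a lottery on the agenda. Arrow's conditions
take the following form. {\em Independence of Irrelevant Alternatives}
(IIA) says that only preferences within the agenda matter. The {\em
Pareto Principle} says that a dominated alternative is never chosen.
Transitivity is weakened to {\em Regularity}: enlarging the agenda does
not make any of its original members more likely. For strict
preferences these conditions lead to {\em random dictatorship}, in
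which a voter is drawn with fixed probabilities and her favorite is
chosen.

\subsection{Who Decides after a Random Dictator?}
Nandeibam~\cite{N96,N08} extended this theorem to non-strict
preferences. He showed that the rule is essentially a {\em weak random
dictatorship}: the outcome is one of the favorites of a randomly drawn
voter. Like Arrow's theorem, this is only a necessary condition.

A natural guess is that one must draw an ordering of the voters in
advance, and let each voter in turn narrow down the set left by her
predecessors. This would match the deterministic case, where the strong
Pareto Principle leads to serial dictatorship (see,
e.g.,~\cite{Gevers}). The guess is false as soon as there are four
voters. The identity of the next dictator can depend on the preferences
of the earlier ones, although only in a very particular way.

\subsection{Full Characterization}
Suppose that a set $T$ of voters has been consulted and that $x$ is
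still in the running. Consider all the sequences of voters from $T$
which $x$ {\em would have} survived. These form an antimatroid. We show
that this antimatroid is the only information that may be used to draw
the next dictator, and that it must be used monotonically. Conversely,
every procedure of this kind satisfies the three conditions.

The result (Theorem~\ref{thm:main}) uses the strong form of the Pareto
Principle and needs at least $N2^N+N+4$ alternatives. For infinitely
many alternatives it is an exact ``if and only if''. For finitely many
there is one exceptional case, described in Section~\ref{sec:defs}.
For strict preferences, $N+2$ alternatives suffice to determine the
rule on every agenda~\cite{PP}. With ties, we show that the true
threshold is $2^{N+o(N)}$. Under the hypotheses of the characterization,
the axioms imply strategy-proofness. With a somewhat larger number of
alternatives, the guess above becomes true if Regularity is strengthened
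to choice from a random ranking (Theorem~\ref{thm:rum}).

\subsubsection{Random Serial Dictatorship}
Drawing the ordering of the voters uniformly gives {\em Random Serial
Dictatorship} (RSD), the best known extension of random dictatorship to
non-strict preferences~\cite{ABB,BBS}. For the assignment of objects it
has been characterized by Basteck~\cite{Basteck} and by Pycia and
Troyan~\cite{PT}. We show that, on the unrestricted domain of weak
preferences, it is characterized by the three conditions above together
with anonymity (Theorem~\ref{thm:rsd}). For agendas that omit at least
two alternatives, this holds with four or more alternatives, however
many voters there are.

\subsubsection{Sources of the Method}
Lemma~\ref{lem:cell} adapts the additivity argument of Barber\`a and
Sonnenschein~\cite{BS}, McLennan~\cite{McLennan}, and Pattanaik and
Peleg~\cite{PP}. The locality property of Lemma~\ref{lem:local} is a
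version of Gibbard's localizedness~\cite{Gibbard}, which is also central
in~\cite{Basteck}. Flows on the lattice of subsets appear in Fiorini's
proof~\cite{Fiorini} of Falmagne's theorem on random
utility~\cite{Falmagne}. The correspondence between lexicographic
comparisons and antimatroids (Lemma~\ref{lem:anti}) is known in
linguistics~\cite{MR}; see~\cite{KLS} for antimatroids in general. We
prove everything that we use. The main new steps are an induction on the
set of voters who have ties, which produces a signed flow, and a family
of agendas which shows that this flow is non-negative and monotone.

\section{Definitions}\label{sec:defs}
We use the following notation.
\begin{itemize}
\item $S$ is the set of alternatives and $m=|S|$, which may be infinite.
An {\em agenda} is a finite non-empty set $B\subseteq S$.
\item $V=\{1,\ldots,N\}$ is the set of voters, with $N\ge2$. We write
$T+j$ and $T-j$ for adding and removing an element, and put
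\[
h=N2^{N-1},\qquad m_0=2h+N+4.
\]
\item A {\em configuration} $\R$ gives each voter a complete transitive
preference on $S$. Two distinct alternatives are {\em clones} if every
voter is indifferent between them. We say that $y$ {\em dominates} $x$
if every voter weakly prefers $y$ and some voter strictly prefers it.
\item For $T\subseteq V$, the {\em $T$-cells} of $B$ are the classes of
the relation ``every voter in $T$ is indifferent''. The only
$\emptyset$-cell is $B$. The $V$-cell of $x$ is denoted by $[x]$.
\item A {\em rule} $f$ assigns to each $B$ and $\R$ a lottery
$f(\cdot\,;B,\R)$ on $B$. We omit $\R$ when it is understood, and write
$f(K;B)$ for the probability of a set $K$.
\end{itemize}

\begin{definition}
A rule is {\bf Arrovian} if it satisfies the following.
\begin{enumerate}
\item {\bf IIA}: $f(\cdot\,;B,\R)$ depends only on the restriction of
$\R$ to $B$.
\item {\bf Regularity}: $f(x;B',\R)\le f(x;B,\R)$ whenever
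$x\in B\subseteq B'$.
\item {\bf Pareto}: an alternative that is dominated by a member of $B$
has probability zero, and clones in $B$ have equal probabilities.
\end{enumerate}
It is {\bf anonymous} if it is invariant under permutations of the voters.
\end{definition}
The condition on clones serves only to divide the probability of $[x]$
among its members. Without it, our conclusions hold for the
probabilities of the $V$-cells.

To {\em consult} a sequence of distinct voters, start with $B$ and let
each voter in turn discard all but her favorites among the remaining
alternatives. After the voters of $T$ have been consulted, the survivors
form a $T$-cell. A {\em serial dictatorship} consults all the voters in
a fixed order and then picks a survivor uniformly. RSD is the uniform
mixture of the $N!$ serial dictatorships.

Call $(B,\R)$ {\bf exceptional} if $B=S$ and $S$ contains clones. This
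cannot happen for infinite $S$. For finite $m\ge3$ the axioms do not
determine the lottery in this case. Indeed, suppose that all the
alternatives but $y$ are clones, that some voters rank $y$ above them,
and that the others rank it below. Under RSD each clone is strictly
more likely on every smaller agenda containing it than on $S$. So on
$S$ we may shift a little probability from $y$ to the clones.

\medskip
Let $s(x,y)\in\{+,0,-\}^V$ record whether each voter prefers $x$, is
indifferent, or prefers $y$. An {\em objection on $T$} is a vector in
$\{+,0,-\}^T$ with at least one entry $-$. For $x\in B$, let $C(x)$ be
the set of objections among the vectors $s(x,y)$, $y\in B$.

Let $D$ be a set of objections on $T$, and let $U\subseteq T$. We write
$D|_U$ for the set of those restrictions to $U$ of members of $D$ that
are still objections. A voter $j\in T\setminus U$ is {\em blocked after
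$U$} if some $d\in D$ vanishes on $U$ and has $d_j=-$. A sequence of
distinct voters in $T$ is {\em admissible} if none of them is blocked
after the set of her predecessors. Let $\F(D)$ be the family of the
underlying sets of admissible sequences, and put $\F(x)=\F(C(x))$.

The sequences that $x$ survives are exactly those admissible for
$C(x)$. Thus $\F(x)$ consists of the coalitions that can be consulted,
in some order, without discarding $x$.

\begin{definition}
An {\bf antimatroid on $T$} is a family $\G$ of subsets of $T$ which
contains $\emptyset$ and $T$, is closed under unions, and in which every
non-empty member $U$ has an element $i$ with $U-i\in\G$.
\end{definition}
For a family $\G$, we write $\G|_U$ for its members contained in $U$.
Clearly $\F(D|_U)=\F(D)|_U$.

\begin{lemma}\label{lem:anti}
Let $D$ be a set of objections on $T$.
\begin{enumerate}
\item[(a)] If $j\notin U$ and $U+j\in\F(D)$, then $j$ is not blocked
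after $U$. Hence a sequence is admissible iff all its initial sets lie
in $\F(D)$. If $T\in\F(D)$, then $\F(D)$ is an antimatroid on $T$.
\item[(b)] Some $D_0\subseteq D$ with $|D_0|\le h$ has $\F(D_0)=\F(D)$.
\item[(c)] Every antimatroid on $T$ equals $\F(D')$ for some $D'$ with
$|D'|\le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
A voter who is not blocked after $U$ is not blocked after any larger
set. This gives the first claim of (a). It also shows that concatenating
two admissible sequences and deleting repetitions gives an admissible
sequence, so $\F(D)$ is closed under unions. For (b), keep one blocking
objection for each blocked pair $(U,j)$. There are at most $h$ pairs.

For (c), let $\G$ be an antimatroid on $T$. For each $U\in\G$ and
$j\in T$ with $U+j\notin\G$, put in $D'$ the vector that is $0$ on $U$,
$-$ at $j$, and $+$ elsewhere. Let $U'\in\G$ and $j\in T\setminus U'$.
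If $U'+j\notin\G$, then $j$ is blocked after $U'$. If $U'+j\in\G$, then
$U+j\in\G$ for every $U\in\G$ containing $U'$, so $j$ is not blocked
after $U'$. Hence $\F(D')=\G$.
\end{proof}

\begin{definition}
A {\bf monotone flow} assigns a number $q(\G,j)\ge0$ to every
antimatroid $\G$ on a set $T\subsetneq V$ and every $j\notin T$, subject
to the two conditions below. Put $Q(\{\emptyset\})=1$ and, for an
antimatroid $\G$ on a non-empty set $T\subseteq V$,
\[
Q(\G)=\sum_{i\in T:\ T-i\in\G}q(\G|_{T-i},i).
\]
\begin{enumerate}
\item {\bf Conservation}: $\sum_{j\notin T}q(\G,j)=Q(\G)$ whenever
$T\ne V$.
\item {\bf Monotonicity}: $q(\G,j)\le q(\G',j)$ whenever
$\G\subseteq\G'$ are antimatroids on the same set.
\end{enumerate}
\end{definition}

\begin{definition}
The {\bf random chain of command} $f_q$ of a monotone flow $q$ consults
the voters one at a time. Suppose that the set consulted so far is
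$T\ne V$, and let $\G=\F(x)|_T$ for any survivor $x$. Then $j\notin T$
is consulted next with probability $q(\G,j)/Q(\G)$. At the end, a
survivor is picked uniformly.
\end{definition}
Here $\G$ is the same for all survivors, and depends only on the
preferences of the voters in $T$. By induction on $|T|$, the probability
that the first $|T|$ voters form $T$ and that $x$ survives them is
$Q(\F(x)|_T)$ if $T\in\F(x)$, and zero otherwise. So we never divide by
zero, and
\begin{equation}\label{eq:fq}
f_q([x];B)=Q(\F(x)),
\end{equation}
where $Q(\F)$ is read as $0$ if $V\notin\F$.

A lottery over serial dictatorships equals $f_q$, where $q(\G,j)$ is the
probability that the ordering begins with an ordering of $T$ whose
initial sets all lie in $\G$, followed by $j$. This $q$ is a monotone
flow, and~\eqref{eq:fq} is the probability that $x$ survives.

\section{Our Theorems}
For comparison we recall the strict case, which is not used in the proofs.

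\begin{theorem}[Pattanaik and Peleg~\cite{PP}]
Let $4\le m<\infty$, and allow only strict preferences. An Arrovian rule
is a random dictatorship on all agendas $B\ne S$, and also on $S$ if
$m\ge N+2$.
\end{theorem}

With ties, being a weak random dictatorship is not sufficient, and being
a lottery over serial dictatorships is not necessary.

\begin{example}
Let $N=3$. Draw the first dictator uniformly. Consult the other two in
increasing order if $|B|$ is even, and in decreasing order otherwise.
Adding a dominated alternative can change the lottery, so this rule
violates Regularity.
\end{example}

\begin{example}
Let $N=4$, and run RSD with one change. If the first two dictators are
$1$ and $2$, in either order, and they have a common favorite in $B$,
then voter $3$ comes next with probability $3/4$.

There are three antimatroids on $\{1,2\}$: two chains and the power set.
The power set occurs exactly when there is a common favorite. The values
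$(q(\G,3),q(\G,4))$ are $(\frac1{24},\frac1{24})$ for each chain and
$(\frac18,\frac1{24})$ for the power set. So this is a monotone flow.
In a lottery over serial dictatorships, the value at the power set is
the sum of the values at the two chains. By the theorem below, for
$m\ge m_0$ this rule is Arrovian but is not such a lottery.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
Every random chain of command is Arrovian. Conversely, if
$m\ge m_0=N2^N+N+4$ and $f$ is Arrovian, then there is a unique monotone
flow $q$ such that $f=f_q$ on all non-exceptional pairs $(B,\R)$.

In particular, for infinite $S$, a rule is Arrovian if and only if it is
a random chain of command.
\end{theorem}

For anonymous rules, few alternatives are needed.

\begin{theorem}\label{thm:rsd}
Let $m\ge4$ and let $f$ be anonymous and Arrovian. Then $f=\RSD$ on every
agenda with $|B|\le m-2$. If $m\ge N2^{N-1}+3$, then $f=\RSD$ on all
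non-exceptional pairs.
\end{theorem}

Call $f$ {\em rationalizable} if for every $\R$ and $B$ there is a random
linear order on $B$ such that, for each non-empty $A\subseteq B$, its top
element in $A$ has distribution $f(\cdot\,;A,\R)$. This is the full
stochastic counterpart of transitivity.

\begin{theorem}\label{thm:rum}
Every lottery over serial dictatorships is Arrovian and rationalizable.
If $m\ge\max\{m_0,3^N+1\}$, then every rationalizable Arrovian rule agrees
with such a lottery on all non-exceptional pairs.
\end{theorem}

The exponential number of alternatives in Theorem~\ref{thm:main}, and in
the second part of Theorem~\ref{thm:rsd}, is necessary.

\begin{theorem}\label{thm:lower}
If $3\le m\le\binom{N-1}{\lfloor (N-1)/2\rfloor}+1$, then there is an
anonymous Arrovian rule that differs from every random chain of command
on some non-exceptional pair.
\end{theorem}

\subsection{Chain of Command $\implies$ Arrovian}
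IIA is immediate for $f_q$, and clones are treated equally. If $y$
dominates $x$, then $y$ survives as long as $x$ does, so $x$ is eventually
discarded.

For Regularity, note that $Q$ is monotone: enlarging $\G$ can only add
terms to the sum defining $Q(\G)$ and increase the existing ones.
Enlarging the agenda shrinks $\F(x)$ and enlarges $[x]$. By~\eqref{eq:fq}
it cannot increase the probability of $x$. \qed

\medskip
We note that $f_q$ is strategy-proof on each agenda. Draw the next voter
in advance for every antimatroid. For any such draw, a voter's report has
no effect before her turn, and at her turn the truth secures one of her
best survivors. So the truth maximizes her expected utility, for every
utility function consistent with her preference.

\subsection{Arrovian $\implies$ Chain of Command}
Throughout this subsection $f$ is Arrovian and $m\ge4$. By IIA we may
describe the preferences on an agenda by placing its members in
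$\mathbb R^V$, with voter $i$ preferring a larger $i$th coordinate.

\subsubsection{Locality}

\begin{lemma}\label{lem:local}
There is a function $\varphi$, defined on sets of at most $m-2$ objections
on $V$, such that $f([x];B)=\varphi(C(x))$ whenever $x\in B\ne S$.
\end{lemma}
\begin{proof}
Adding a dominated alternative does not change the lottery: it receives
nothing, and no other probability can increase. So if $x,y\in B$ are
distinct and $z\notin B$ dominates $y$, then
\begin{equation}\label{eq:replace}
f(x;B-y+z)=f(x;B+z)\le f(x;B).
\end{equation}

{\em Step 1: $f(x;B,\R)$ depends on $\R$ only through $(s(x,y))_{y\in B}$.}
Let $\R$ and $\R'$ give the same vectors, and place $x$ at the origin in
both. In the placement for $\R'$, multiply the positive coordinates by a
large constant and the negative ones by a small positive constant. Then,
for each $y\notin[x]$, its position for $\R'$ dominates its position for
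$\R$. Move these alternatives to their new positions one at a time. To
move $y$, replace it by a spare alternative $z\notin B$ at the midpoint,
and then replace $z$ by $y$ at the new position. By~\eqref{eq:replace},
$f(x;B,\R')\le f(x;B,\R)$. Symmetry gives equality.

{\em Step 2: names do not matter on clone-free agendas $B\ne S$.}
Let $y\ne x$, and replace $y$ by $z\notin B$ at the same position. By
Step~1 we may slightly raise a non-zero coordinate of $z$ without changing
the probability of $x$. By~\eqref{eq:replace}, the replacement does not
increase this probability, and by symmetry it preserves it. This holds
for every $x\ne y$, so $z$ inherits the probability of $y$. Since there
is always an unused name, every renaming is a composition of such
replacements.

{\em Step 3: $x$ has no clone in $B$.}
Delete every $y\ne x$ for which $s(x,y)$ is not an objection; it is
dominated by $x$. If two alternatives $y,y'$ have $s(x,y)=s(x,y')$, use
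Step~1 to move $y'$ to a position dominated by $y$, and delete it. What
remains is a clone-free agenda consisting of $x$ and one alternative for
each member of $C(x)$. By Steps~1 and~2, the probability of $x$ is a
function $\varphi$ of $C(x)$. Every set of at most $m-2$ objections arises
in this way.

{\em Step 4: the general case.}
Let $B'$ contain one member of each $V$-cell of $B$, and let $x\in B'$.
The objection sets are the same in $B$, in $B'$ and in $B'\cup[x]$. By
Regularity and Step~3,
\[
f([x];B)\le f([x];B'\cup[x])=1-\sum_{y\in B'-x}\varphi(C(y))=\varphi(C(x)).
\]
Both sides sum to $1$ over $x\in B'$, so equality holds.
\end{proof}

It will therefore suffice to study small clone-free agendas.

\begin{lemma}\label{lem:extend}
If $f$ agrees with $f_q$ on all clone-free agendas of size at most $h+1$,
then they agree on all non-exceptional pairs.
\end{lemma}
\begin{proof}
Let $B$ be clone-free and $x\in B$. By Lemma~\ref{lem:anti}(b) there is
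$B_0\subseteq B$, containing $x$ and of size at most $h+1$, which gives the
same $\F(x)$. Then
\[
f(x;B)\le f(x;B_0)=f_q(x;B_0)=f_q(x;B).
\]
Summing over $x$ gives equality. If $B\ne S$ has clones, use
Lemma~\ref{lem:local} to pass to one representative of each $V$-cell.
\end{proof}

\subsubsection{Inside a Cell}
Let $\tau(\R)$ be the set of voters who have a tie within $B$. Suppose that
$\tau(\R)\subseteq T$, and let $K$ be a $T$-cell. We call $K$ {\em raised}
if every voter outside $T$ ranks all of $K$ above all of $B\setminus K$.
To {\em raise} $K$ is to move it to the top of these voters' rankings,
keeping their orders on $K$ and on $B\setminus K$. For $x\in K$, let
$P(x)$ be the set of voters outside $T$ whose favorite in $K$ is $x$.

The next lemma drives the induction. It compares two rules through their
difference $u$.

\begin{lemma}\label{lem:compare}
Fix $B$ and $T\subseteq V$. Let $u(x;\R)$ be a real function, defined for
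$x\in B$ and for the configurations with no clones in $B$. Assume that
\begin{itemize}
\item $u(x;\R)$ depends only on $x$ and $(s(x,y))_{y\in B}$;
\item $\sum_{x\in B}u(x;\R)=0$ for every $\R$;
\item $u(\cdot\,;\R)=0$ whenever $\tau(\R)\subsetneq T$.
\end{itemize}
If $\tau(\R)\subseteq T$ and $K$ is a $T$-cell, then
$\sum_{x\in K}u(x;\R)=0$, and raising $K$ does not change $u$ on $K$.
\end{lemma}
\begin{proof}
Let each $i\in T$ break all her ties except those in her indifference
class that contains $K$. Call the result $\R'$. This does not change $u$
on $K$.

Let $y\notin K$. Some $i\in T$ is not indifferent between $y$ and $K$, and
in $\R'$ she ties $y$ with nothing. Breaking her remaining ties therefore
leaves $u(y)$ unchanged, and leads to a configuration with
$\tau\subseteq T-i$. So $u(y;\R')=0$ for all $y\notin K$, and the sum over
$K$ vanishes.

The cell can be raised by steps in which a voter outside $T$ swaps adjacent
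alternatives $x\in K$ and $y\notin K$. Such a step can change only $u(x)$
and $u(y)$. The sum over $K$ is zero before and after, so $u(x)$ does not
change.
\end{proof}

Within a raised cell, the remaining voters form a random dictatorship.
Let $T\ne V$, $W=V\setminus T$, and let $D$ be a set of at most $m-4$
objections on $T$. Let $D^+$ consist of the members of $D$, extended by $+$
on $W$. For $P\subsetneq W$, let $c_P$ be $0$ on $T$, $+$ on $P$, and $-$ on
$W\setminus P$. Define
\[
v(P)=\varphi(D^+\cup\{c_P\}),\qquad v(W)=\varphi(D^+),\qquad
a_T(D,j)=v(\{j\}).
\]

\begin{lemma}\label{lem:cell}
Let $B\ne S$ and $\tau(\R)\subseteq T\ne V$. Let $K$ be a raised $T$-cell,
let $x\in K$, and suppose that $D=C(x)|_T$ has at most $m-4$ members. Then
\[
f(x;B)=\sum_{j\in P(x)}a_T(D,j).
\]
\end{lemma}
\begin{proof}
We first make two observations, valid for every raised cell with this $D$
in an agenda other than $S$.

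First, $f(K;B)=v(W)$. Indeed, deleting all but one member of $K$ does not
change $C(y)$ for $y\notin K$, and the remaining member has objection set
$D^+$.

Second, $f(x;B)\ge v(P(x))$ for every $x\in K$. This is clear if $|K|=1$.
Otherwise add a new alternative $z$ to the cell. The voters in $P(x)$ place
it immediately below $x$, and the other voters in $W$ place it first. Then
$z$ dominates every member of $K-x$, so
\[
f(x;B)\ge f(x;B+z)=f\bigl(x;(B\setminus K)+x+z\bigr)=v(P(x)).
\]

We now show that $v$ is additive. Partition $W$ into three possibly empty
sets $P_1,P_2,P_3$. Take an agenda with a raised cell $\{x_1,x_2,x_3\}$ and
one further alternative for each member of $D$. Its size is at most $m-1$.
Let $P_1$, $P_2$ and $P_3$ rank the cell, from best to worst, as
\[
x_1x_2x_3,\qquad x_2x_3x_1,\qquad x_3x_1x_2.
\]
Exactly the voters in $P_1$ prefer $x_1$ to $x_3$. Deleting $x_2$ thus shows
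that $x_1$ has probability at most $v(P_1)$. By the second observation it
has exactly this probability. The same holds cyclically, so
\[
v(P_1)+v(P_2)+v(P_3)=v(W).
\]
Also $v(\emptyset)=0$ by Pareto. Comparing with the partition
$(P_1\cup P_2,\emptyset,P_3)$ gives $v(P_1\cup P_2)=v(P_1)+v(P_2)$.

Return to the given agenda. The sets $P(x)$, $x\in K$, partition $W$. So
both sides of $f(x;B)\ge v(P(x))$ sum to $v(W)$, and equality holds.
\end{proof}

\subsubsection{A Signed Flow}
A {\em system of weights} consists of real numbers $w_T(D,j)$, one for each
$T\subsetneq V$, each set $D$ of objections on $T$, and each $j\notin T$.
Its {\em inflow} is given by $I_\emptyset(\emptyset)=1$ and, for
$T\ne\emptyset$,
\begin{equation}\label{eq:inflow}
I_T(D)=\sum_{i}w_{T-i}(D|_{T-i},i),
\end{equation}
where $i$ runs over the members of $T$ that are not blocked after $T-i$.
The system is {\em conservative} if $\sum_{j\notin T}w_T(D,j)=I_T(D)$ for
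all $T\ne V$ and $D$. Weights that satisfy this for $|T|\le t$ can always
be extended to a conservative system, by sending all the inflow at each
larger set to its first missing voter.

Let $w$ be conservative and let $B$ be clone-free. Form a network whose
nodes are the pairs $(T,K)$, with $K$ a $T$-cell. For each $j\notin T$, join
$(T,K)$ to $(T+j,K')$, where $K'$ is the set of $j$'s favorites in $K$. Give
this edge the weight $w_T(C(x)|_T,j)$, where $x\in K$. If $T\ne\emptyset$,
the total weight entering $(T,K)$ is $I_T(C(x)|_T)$. We thus have a signed
flow of value $1$ from $(\emptyset,B)$ to the sinks $(V,\{x\})$. The amount
reaching the sink of $x$ is
\[
g_w(x)=I_V(C(x)).
\]
It depends only on $C(x)$, and $\sum_xg_w(x)=1$.

Suppose that $\tau(\R)\subseteq T\ne V$. Then every $U$-cell with
$U\not\subseteq T$ is a singleton. No edge leaves the set of nodes
$(U,\{x\})$ with $U\not\subseteq T$, and its only sink is $(V,\{x\})$.
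Summing over the edges that enter this set gives
\begin{equation}\label{eq:cut}
g_w(x)=\sum_{U\subseteq T}\ \sum_{j\notin T}w_U(C(x)|_U,j)\,
{\bf 1}[x\text{ is $j$'s favorite in the $U$-cell of }x].
\end{equation}

\begin{proposition}\label{prop:signed}
There is a conservative system $w$ such that $f=g_w$ on all clone-free
agendas of size at most $m-3$.
\end{proposition}
\begin{proof}
We consider only such agendas. Let $0\le t\le N$, and suppose that $w$ is
conservative and that $f=g_w$ whenever $|\tau(\R)|<t$. For $t=0$, any
conservative system will do. We obtain agreement whenever
$|\tau(\R)|\le t$.

By Lemma~\ref{lem:local}, the difference $u=f-g_w$ satisfies the hypotheses
of Lemma~\ref{lem:compare} for every $T$ of size $t$. If $t=N$, the cells
are singletons, so $u=0$ and we are done.

Let $t<N$. For $|T|=t$, $|D|\le m-4$ and $j\notin T$, put
\[
\delta_T(D,j)=a_T(D,j)-\sum_{U\subseteq T}w_U(D|_U,j).
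\]
Suppose that $\tau(\R)\subseteq T$, and let $x$ lie in the $T$-cell $K$.
Put $D=C(x)|_T$, so that $|D|\le m-4$. We claim that
\begin{equation}\label{eq:delta}
u(x)=\sum_{j\in P(x)}\delta_T(D,j).
\end{equation}
Raising $K$ changes neither side, by Lemma~\ref{lem:compare}. Once $K$ is
raised, the favorite of $j\notin T$ in any cell containing $K$ is her
favorite in $K$. So~\eqref{eq:delta} follows from Lemma~\ref{lem:cell}
and~\eqref{eq:cut}.

Summing~\eqref{eq:delta} over $K$ and using Lemma~\ref{lem:compare} gives
$\sum_{j\notin T}\delta_T(D,j)=0$. This holds for every $D$ with
$|D|\le m-4$, since each such $D$ arises in an agenda of size $|D|+1$ with
$\tau(\R)\subseteq T$.

Now add $\delta_T(D,j)$ to $w_T(D,j)$ for all these $T$, $D$ and $j$.
Conservation still holds for sets of size at most $t$. Redefine the weights
of larger sets so that it holds everywhere. If $\tau(\R)\subseteq T$ and
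$|T|=t$, then by~\eqref{eq:cut} the change in $g_w(x)$ is the right side
of~\eqref{eq:delta}. Hence the new system satisfies $f=g_w$ whenever
$|\tau(\R)|\le t$.
\end{proof}

\subsubsection{Positivity and Monotonicity}
From now on $m\ge m_0$, and $w$ is as in Proposition~\ref{prop:signed}.
We show that each relevant weight is itself a choice probability.

\begin{lemma}\label{lem:positive}
If $|D|\le2h$, then $w_T(D,j)\ge0$, and $w_T(D,j)\le w_T(D_0,j)$ for every
$D_0\subseteq D$.
\end{lemma}
\begin{proof}
Let $B(T,D,j)$ be an agenda consisting of $x$, $z$, an alternative $y_d$ for
each $d\in D$, and an alternative $y_i$ for each $i\in T$, with the following
preferences.
\begin{itemize}
\item The voters in $T$ are indifferent between $x$ and $z$. On $T$, the
vector $s(x,y_d)$ equals $d$, and $s(x,y_i)$ is $+$ at $i$ and $0$ elsewhere.
\item The voters outside $T$ have no ties, and rank $x$ and $z$ in the last
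two places. Only $j$ prefers $x$ to $z$.
\end{itemize}
The agenda is clone-free and has at most $2h+N+1\le m-3$ members. Moreover
$C(x)|_T=D$.

If $U\subsetneq T$, then the $U$-cell of $x$ contains some $y_i$, which every
voter outside $T$ prefers to $x$. The $T$-cell of $x$ is $\{x,z\}$. So only
one term of~\eqref{eq:cut} remains:
\[
f\bigl(x;B(T,D,j)\bigr)=w_T(D,j).
\]
This proves non-negativity. Deleting the $y_d$ with $d\notin D_0$ and applying
Regularity proves the second claim.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
We show the following by induction on $|T|$, for all $D$ with $|D|\le2h$.
If $T\notin\F(D)$, then $I_T(D)$ and the weights $w_T(D,j)$ vanish. If
$T\in\F(D)$, then they depend only on $\G=\F(D)$ and $j$; we call them
$Q(\G)$ and $q(\G,j)$. For $T=V$ the claim concerns only the inflow, and for
$T=\emptyset$ it is trivial.

By induction, a term of~\eqref{eq:inflow} can be non-zero only if
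$T-i\in\F(D)$. Since $i$ is not blocked after $T-i$, this forces
$T\in\F(D)$. So if $T\notin\F(D)$, the inflow is zero. The weights are
non-negative and sum to the inflow, so they are zero too.

If $T\in\F(D)=\G$, then by Lemma~\ref{lem:anti}(a) no $i$ is blocked after
$T-i$. Therefore
\[
I_T(D)=\sum_{i\in T:\ T-i\in\G}q(\G|_{T-i},i),
\]
which depends only on $\G$. Suppose that $D_0\subseteq D$ also gives $\G$.
Then $w_T(D,j)\le w_T(D_0,j)$ for every $j$, and the two sides have the same
sum over $j$. So they are equal. Given any two sets $D,D'$ that give $\G$,
choose subsets $D_0,D_0'$ of size at most $h$ that give $\G$. Their union
also gives $\G$, by Lemma~\ref{lem:anti}(a). The inclusions
\[
D\supseteq D_0\subseteq D_0\cup D_0'\supseteq D_0'\subseteq D'
\]
now show that $w_T(D,j)=w_T(D',j)$. This completes the induction.

By Lemma~\ref{lem:anti}(c), $q$ is defined on all antimatroids on proper
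subsets of $V$. It is non-negative and satisfies conservation. Let
$\G\subseteq\G'$ be antimatroids on $T$, given by sets $D,D'$ of size at most
$h$. Then $\F(D\cup D')=\G$ by Lemma~\ref{lem:anti}(a), so
\[
q(\G,j)=w_T(D\cup D',j)\le w_T(D',j)=q(\G',j).
\]
Thus $q$ is a monotone flow. On clone-free agendas of size at most $h+1$,
\[
f(x;B)=I_V(C(x))=Q(\F(x))=f_q(x;B).
\]
Lemma~\ref{lem:extend} extends this to all non-exceptional pairs.

For uniqueness, let $\G=\F(D)$ be an antimatroid on $T$, with $|D|\le h$. On
$B(T,D,j)$, a random chain of command chooses $x$ exactly when the voters of
$T$ come first, $x$ survives them, and $j$ comes next. The probability of this
is its flow value at $(\G,j)$, which is therefore determined by $f$.
\end{proof}

\subsection{Anonymous Rules and Rationalizable Rules}

\begin{proof}[Proof of Theorem~\ref{thm:rsd}]
Fix $B$ with $|B|\le m-2$, and let $u=f-\RSD$ on the configurations with no
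clones in $B$. Both rules are anonymous and Arrovian. We show by induction on
$|T|$ that $u=0$ whenever $\tau(\R)\subseteq T$.

Let $K$ be a $T$-cell. By Lemmas~\ref{lem:local} and~\ref{lem:compare}, $u$ sums
to zero on $K$, which settles the case $|K|=1$. If $|K|\ge2$, then $T\ne V$ and
$|C(x)|_T|\le m-4$ for $x\in K$. Raise $K$, which does not change $u$ on $K$, and
apply Lemma~\ref{lem:cell} to both rules. This gives
$u(x)=\sum_{j\in P(x)}\delta_j$ on $K$, where $\delta_j$ is the difference
between their coefficients $a_T(D,j)$. By anonymity the $\delta_j$ are all equal.
Their sum is zero, so they vanish.

Lemma~\ref{lem:local} extends the equality to configurations with clones. If
$m\ge h+3$, then Lemma~\ref{lem:extend} gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rum}]
A lottery over serial dictatorships is a random chain of command. It is
rationalized by the corresponding random lexicographic order, with clones
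ordered uniformly.

Conversely, take an agenda consisting of $x$ and one alternative $y_c$ with
$s(x,y_c)=c$ for each non-zero $c\in\{+,0,-\}^V$. It has $3^N<m$ members. Let $Z$
be the random set of those $c$ for which the rationalizing order puts $x$ above
$y_c$. For every set $C$ of non-zero vectors,
\begin{equation}\label{eq:Z}
f\bigl(x;\{x\}\cup\{y_c:c\in C\}\bigr)=\Pr[C\subseteq Z].
\end{equation}
By Lemma~\ref{lem:local}, $\Pr[c\in Z]+\Pr[-c\in Z]=1$. So the expected size of $Z$
is $(3^N-1)/2$.

For an ordering $\sigma$ of $V$, let $Z_\sigma$ consist of the vectors whose first
non-zero entry, in the order $\sigma$, is $+$. In the agenda of~\eqref{eq:Z}, $x$
survives $\sigma$ iff $C\subseteq Z_\sigma$. If $x$ survives no ordering, its
probability is zero by Theorem~\ref{thm:main}. Hence, almost surely, $Z$ is
contained in some $Z_\sigma$. Since $|Z_\sigma|=(3^N-1)/2$, almost surely
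$Z=Z_\sigma$ for a random ordering $\sigma$.

Now~\eqref{eq:Z} says that $\varphi(C)$ is the probability that $\sigma$ is
admissible for $C$, for every set $C$ of objections. Lemmas~\ref{lem:local}
and~\ref{lem:extend} complete the proof.
\end{proof}

\subsection{Exponentially Many Alternatives are Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $m-1$ distinct subsets $P$ of $V-N$, each of size $\lceil(N-1)/2\rceil$.
Name the alternatives $x$ and $y_P$. In the configuration $\R$, every voter has at
most two indifference classes. Voter $N$ puts all the $y_P$ above $x$. Voter $i<N$
puts the $y_P$ with $i\in P$ in her lower class, and everything else in her upper
class. There are no clones.

On an agenda $B\ni x$, the alternative $x$ survives an ordering iff the predecessors
of voter $N$ meet every $P$ with $y_P\in B$. The set $(V-N)\setminus P$ meets all the
chosen sets except $P$. Therefore, with $\varepsilon=1/N!$,
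\[
\RSD(x;B)\ge\RSD(x;S)+\varepsilon\qquad\text{whenever }x\in B\subsetneq S.
\]
Let $f$ equal RSD, except on the agenda $S$ at $\R$ and at its images under
permutations of the voters. There, $f$ chooses $x$ with probability $\varepsilon$ and
otherwise runs RSD. The inequality above gives Regularity. Since $x$ is undominated,
$f$ is anonymous and Arrovian. Also $f(x;S,\R)>\RSD(x;S,\R)$.

Now let voter $N$ break her ties among the $y_P$. This does not change $\F(x)$, so it
does not change the probability of $x$ under any random chain of command, RSD
included. But she now has at least three indifference classes, so $f$ reverts to RSD.
Hence $f$ is not a random chain of command.
\end{proof}

We do not know whether $m-2$ can be replaced by $m-1$ in the first part of
Theorem~\ref{thm:rsd}.

\section{The Dimension of the Set of Arrovian Rules}
Let $m\ge m_0$, and identify rules that agree on all non-exceptional pairs. By
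Theorem~\ref{thm:main} and~\eqref{eq:fq}, the Arrovian rules form a polytope that is
affinely isomorphic to the polytope of monotone flows. In particular it does not depend
on $m$. Let $\alpha_t$ be the number of antimatroids on a given $t$-element set.

\begin{proposition}
The polytope of monotone flows has dimension
\[
d_N=\sum_{t=0}^{N-1}\binom Nt(N-t-1)\,\alpha_t,
\]
and $\log_2\log_2d_N=N-O(\log N)$.
\end{proposition}
\begin{proof}
An antimatroid on a set of size $t<N$ carries $N-t$ unknowns and one conservation
equation. The right side of this equation involves only smaller sets. So the equations
define an affine space of dimension $d_N$.

The flow of RSD is $q(\G,j)=e(\G)(N-t-1)!/N!$, where $e(\G)$ counts the orderings of $T$
whose initial sets all lie in $\G$. Every member of an antimatroid is an initial set of
such an ordering. Hence $e$ is positive and strictly increasing, and RSD satisfies all
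the defining inequalities strictly. The polytope therefore has dimension $d_N$.

Clearly $\alpha_t\le2^{2^t}$. For a lower bound, let $t\ge2$, fix $z\in T$, and take a
non-empty upward closed family $\mathcal U$ of subsets of $T-z$. The subsets of $T-z$,
together with the sets $U+z$ for $U\in\mathcal U$, form an antimatroid. Choosing the
middle layer of $\mathcal U$ freely gives
$\log_2\alpha_t\ge\binom{t-1}{\lfloor(t-1)/2\rfloor}$. Since
$\alpha_{N-2}\le d_N\le N2^N2^{2^N}$, the estimate follows.
\end{proof}

The lotteries over serial dictatorships form a simplex of dimension $N!-1$ inside this
polytope, because the probability of an ordering is the value of $Q$ on its chain of
initial sets. Using $\alpha_0,\ldots,\alpha_3=1,1,3,22$, we obtain the following values.
\[
\begin{array}{c|cccc}
N&2&3&4&5\\\hline
d_N&1&5&29&299\\
N!-1&1&5&23&119
\end{array}
\]
For $N\le3$ the two sets coincide. There is only one antimatroid on a set of size at most
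one, so the first two dictators are drawn independently of the preferences. From four
voters on, the polytope is strictly larger. By Theorem~\ref{thm:rsd}, it contains exactly
one anonymous rule.

\end{document}
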